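# The master bound determines what finite-shot quantum models can compute, up to constants

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a quantum model reads a scalar input through Pauli encodings, in shots of ranges $E_1,\dots,E_n$, and applies a classical head bounded by 1. The master bound of Sulimov and Lehmann says that its expected output is at most $\prod_i\cosh(E_ib)$ in modulus at the complex input $a+ib$. Here we prove the converse for noiseless circuits. Every real $2\pi$-periodic entire function that obeys the bound is exactly the expected output of the same shots, supplemented by $K$ shots of the largest range $E$, with a head bounded by $C$. The constants $K$ and $C$ are absolute, though large. One procedure with four rounds serves all these functions, and only its head depends on the target. No extra shots are needed if $V=\sum_iE_i^2$ is at least $3KE^2$ and the target has degree at most $V/(2E)$. As a consequence, any procedure with budget $V$ is reproduced exactly in expectation by $V+K$ single-encoding shots, with a head at most $C$ times larger. We also show that in general $K$ cannot be 0, $C$ cannot be 1, and adaptivity between shots cannot be dropped.

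## 1 Introduction

A circuit with $E$ Pauli encodings of a scalar $x$ computes a trigonometric polynomial of degree at most $E$ [1, 2]. For a single circuit the converse is known: quantum signal processing realises every real trigonometric polynomial of that degree bounded by 1 [1, 3, 4]. Practical models run many short circuits and combine the outcomes classically, and their degree no longer describes what they can do. Sulimov and Lehmann [1] found a much stronger constraint, the master bound, which limits the growth of the expected output in the complex plane. We ask whether there are any further constraints. We keep their standing assumption that *the input enters only through encoding gates*, and our constructions use noiseless circuits.

We show that, up to absolute constants, there are none. The master bound defines a norm on functions. For every list of ranges, this norm bounds the smallest possible head from below, and it also bounds it from above once a bounded number of shots is added (Theorem 1). The first statement is the theorem of [1], and the second is new. The representation is exact at every input, and the loss in the number of shots is additive.

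This turns questions about adaptive quantum procedures into inequalities between products of hyperbolic cosines. One list of ranges simulates another essentially when its product is larger (Corollary 1). Depth can be traded for shots without any bias, and the trade has leading constant 1 (Corollary 2). Under the hypotheses of Theorem 1(ii), the largest possible Fourier coefficient is determined up to a constant factor (Corollary 3). For single uploads read out jointly, the characterisation holds with no extra qubits and a constant below 2 (Theorem 2). For separate shots, the extra shots, the constant and the adaptivity are all needed (Theorem 3).

Earlier trade-offs between depth and shots concern particular tasks and determine the cost up to a multiplicative factor. Examples are amplitude estimation at limited depth [5, 6] and the tight bound $\Theta(1/\epsilon+1/(q\epsilon^2))$ for phase estimation with blocks of $q$ queries [7]. Parallel quantum signal processing divides the depth of a general polynomial by $k$ at a sampling cost exponential in $k$, for the different task of estimating traces of mixed states [8]. For single uploads, the largest value of each individual Fourier coefficient is known exactly [9]. For one fixed measurement, approximation rates of Bernstein polynomials are classical [10, 11]. To our knowledge, no description of the whole function class for a given list of ranges was available.

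The proof borrows several ideas. Splitting a weighted space of entire functions into frequency blocks adapted to the weight follows Lusky [12]. Estimating first the direction of a qubit state and then its purity is the two-stage method of adaptive tomography [13–15]. Random offsets make phase estimation covariant [16], and iterated correction of an approximate representation is familiar from Bernstein polynomials [10, 11]. Theorem 2 adapts the standard estimate for Hankel forms [17]. What we add is to run tomography at a *complex* input, and an exact identity that converts its success probability there into a bounded head.

## 2 Results

### 2.1 The master bound has a converse

A *shot of range at most $E$* is a circuit with at most $E$ Pauli encodings $e^{-ixP/2}$ on any branch, arbitrary $x$-independent operations and a classical outcome. An encoding rescaled by a positive integer $s$ counts $s$ times. A *schedule* $\mathbf E=(E_1,\dots,E_n)$ is a list of positive integers. A *procedure* with this schedule runs at most one shot for each entry, with range at most that entry. It may use classical randomness, and may choose the order and the circuits from earlier outcomes. A *head* is a bounded function $F$ of the record, and the *output* is $f(x)=\mathbb E_x[F]$. Put

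$$E=\max_iE_i,\qquad T=\sum_iE_i,\qquad V=\sum_iE_i^2,\qquad M_{\mathbf E}(b)=\prod_i\cosh(E_ib).$$

For a $2\pi$-periodic entire function $f$, define

$$\|f\|_{\mathbf E}=\sup_{a,b\in\mathbb R}\frac{|f(a+ib)|}{M_{\mathbf E}(b)}.$$

This is finite exactly when $f$ is a trigonometric polynomial of degree at most $T$. Let $H_{\mathbf E}(f)$ be the infimum of $\|F\|_\infty$ over all procedures with schedule $\mathbf E$ and all heads whose output is $f$.

The master bound [1, Theorem 1] states that every procedure with a bounded number of shots, even one that chooses its ranges adaptively, obeys

$$|f(a+ib)|\le\|F\|_\infty\max_{\text{records}}\prod_i\cosh(E_ib).\tag{1}$$

In particular $\|f\|_{\mathbf E}\le H_{\mathbf E}(f)$.

**Theorem 1** (Two-sided master bound). *There are absolute constants $K$ and $C$ with the following property. Let $\mathbf E$ be any schedule, let $\mathbf E^+$ be $\mathbf E$ with $K$ further entries equal to $E$, and let $f$ be a real trigonometric polynomial of degree at most $T$.*

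*(i) We have*
$$C^{-1}H_{\mathbf E^+}(f)\ \le\ \|f\|_{\mathbf E}\ \le\ H_{\mathbf E}(f).$$

*(ii) If $V\ge3KE^2$ and $\deg f\le V/(2E)$, then also $H_{\mathbf E}(f)\le C\|f\|_{\mathbf E}$.*

*In each case the bound $C\|f\|_{\mathbf E}$ on the head is achieved by one procedure that depends only on $\mathbf E$ and runs its shots in at most four rounds. The head depends linearly on $f$.*

For $N\ge3K$ shots of equal range, part (ii) covers all degrees up to half the maximum.

The proof (Methods) starts from the identity

$$|1+\cos(u-iv)|=\cosh v+\cos u\qquad(u,v\in\mathbb R).\tag{2}$$

At the input $a-ib$, the moduli of the outcome probabilities of an interference experiment are therefore, after normalisation, those of a real experiment with reduced visibility. The height $b$ thus acts like the mixedness of a qubit, and the shots can estimate it. Each band of frequencies of $f$ is controlled by the master bound at one height, and any single band can be produced with a bounded head. Choosing a band at random would multiply the head by the number of bands, which is of order $\sqrt N$ for $N$ equal shots. We instead let the estimated height choose the band. This assigns disjoint sets of records to different bands, so their costs do not add.

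### 2.2 Schedules are compared by one inequality

**Corollary 1** (Comparison). *Let $\mathbf A$ and $\mathbf E$ be schedules with $\lambda=\sup_bM_{\mathbf A}(b)/M_{\mathbf E}(b)<\infty$. Every output $f$ of $\mathbf A$ with a real head bounded by 1 has $H_{\mathbf E^+}(f)\le C\lambda$. Some such output has $H_{\mathbf E}(f)\ge\lambda/3$.*

Taking $\mathbf A=\mathbf E$ shows that adapting the quantum circuits to the target gains at most a constant factor and $K$ shots over one fixed procedure.

**Corollary 2** (Exact exchange rate). *Let a procedure have a bounded number of shots, possibly with adaptively chosen ranges $E_i$, and a real head bounded by 1. For a positive integer $R$, put*
$$L=\max_{\text{records}}\sum_i\max\big(E_i/R,\ E_i^2/R^2\big).$$
*Then its output is exactly the output of $\lceil L\rceil+K$ shots of range $R$ with a head bounded by $C$.*

A coherent circuit with $T\ge R$ encodings can thus be replaced by $\lceil T^2/R^2\rceil+K$ shots of range $R$. With $R=1$, the corollary says that $V+K$ single-encoding shots suffice, where $V$ is the largest value of $\sum_iE_i^2$ over records. No constant below 1 can multiply $V$ here. Indeed, for $n$ shots of range 2 against $\lfloor(1-\epsilon)4n\rfloor$ shots of range 1, the ratio $\lambda$ in Corollary 1 is at least exponential in $n$.

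The paper [1] deduces from (1) that $|c_\omega|\le e^{-\omega^2/2V}$ for the Fourier coefficients of an output with $|F|\le1$. The converse shows when this is attained. Let $I(\omega)=\sup_b(\omega b-\log M_{\mathbf E}(b))$.

**Corollary 3** (Sharp spectrum). *Let $V\ge3KE^2$, and let $\omega$ be an integer with $1\le\omega\le V/(2E)$. The supremum of $|c_\omega|$ over procedures with schedule $\mathbf E$ and real heads bounded by 1 lies between $e^{-I(\omega)}/(2C)$ and $e^{-I(\omega)}$. Moreover, $I(\omega)-\omega^2/2V$ lies between two positive absolute multiples of $\omega^4V^{-4}\sum_iE_i^4$.*

For $N$ single-encoding shots, the Gaussian is therefore attained up to a constant factor when $\omega=O(N^{3/4})$, and not beyond.

### 2.3 Joint readout loses less than a factor of two

The master bound also applies to single uploads followed by a joint measurement. In that setting the converse has a short proof and a small constant.

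**Theorem 2** (Joint readout). *Let $f$ be a real trigonometric polynomial of degree at most $n$, and let $\mathbf E$ consist of $n$ ones. The least operator norm of an observable with expectation $f(x)$ in the state $(R_Y(x)|0\rangle)^{\otimes n}$ lies between $\|f\|_{\mathbf E}$ and $\frac{2n+1}{n+1}\|f\|_{\mathbf E}$.*

By Theorem 1, every such observable of norm 1 can be replaced, exactly in expectation, by $n+K$ separate shots of range 1 and a head bounded by $C$.

### 2.4 Extra shots, a constant and adaptivity are all needed

A procedure is *non-adaptive* if it fixes all its circuits, possibly at random, before seeing any outcome.

**Theorem 3** (Necessity).

*(i) For $N$ shots of range 2, the function $f(x)=2^{-N}N^{1/4}\cos((2N-1)x)$ has $\|f\|_{\mathbf E}\le1$ and $H_{\mathbf E}(f)\ge N^{1/4}/16$. Hence Theorem 1(i) is false with $K=0$.*

*(ii) Whatever the value of $K$, the constant in Theorem 1(i) satisfies $C\ge\sqrt{e/2}$.*

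*(iii) There is $c>0$ such that, for all large $N$, some real trigonometric polynomial $f$ obeys $|f(a+ib)|\le\cosh^Nb$ but needs a head of size at least $cN^{1/16}$ in every non-adaptive procedure with at most $N+N^{3/4}$ shots of range 1.*

Part (i) exhibits a constraint near the top frequency that the master bound misses. Part (iii), together with Theorem 1, shows that choosing measurements from earlier outcomes can reduce the required head by a polynomial factor.

## 3 Discussion

Growth in the complex plane is a complete description of finite-shot expressivity, up to a constant factor in the head and a constant number of shots. Any other inequality that holds for all procedures with schedule $\mathbf E^+$ and heads bounded by $C$ must already hold for every real function that obeys the master bound of $\mathbf E$. Upper bounds for such models can therefore be proved by constructing entire functions, without designing circuits.

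The results have limitations. We have not optimised $K$ and $C$, and the proof gives values too large for practical use. We do not know whether $K=1$ is possible. The representation holds in expectation, so a head bounded by $C$ may need $C^2$ times as many repetitions as a head bounded by 1 to reach the same precision. We make no claim that the head can be computed or trained efficiently. The input is a scalar, the ranges are integers and the constructed circuits are noiseless.

## 4 Methods

### Notation and tools

We write complex inputs as $a-ib$, call $b$ the *height*, and put $\|g\|_b=\sup_a|g(a-ib)|$. The *spectrum* of a trigonometric polynomial is the set of its frequencies. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. Integrals over angles run over $[-\pi,\pi]$, and sums over outcomes are integrals when the outcomes are continuous. The outcome probabilities of a shot of range at most $E$ are trigonometric polynomials of degree at most $E$ [1, Lemma 1].

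Heads may be complex until the last step. We say that a procedure *produces* a space of functions if it has, for each function in the space, a head with that output, and the head depends linearly on the function. The procedure itself does not depend on the function.

For a schedule with ranges at most $E$, write $M=M_{\mathbf E}$ and

$$\kappa=\log M,\qquad\eta_i(b)=\operatorname{sech}(E_ib),\qquad\sigma(b)^2=\kappa''(b)=\sum_iE_i^2\eta_i(b)^2.$$

Subscripts on $M$, $\kappa$ and $\sigma$ refer to parts of the schedule. Since $|(\log\eta_i)'|\le E$,

$$\eta_i(b')\le e^{E|b-b'|}\eta_i(b),\qquad\sigma(b')\le e^{E|b-b'|}\sigma(b).\tag{3}$$

If $g$ has spectrum in $[k-\Lambda,k+\Lambda]$, with $k$ real, then Bernstein's inequalities for functions of exponential type [18, Chs. 6 and 11] give

$$\|g\|_{b'}\le e^{k(b'-b)+\Lambda|b'-b|}\|g\|_b,\tag{4}$$

$$|e^{-iku}g(a+u-ib)-g(a-ib)|\le\Lambda|u|\,\|g\|_b\qquad(u\in\mathbb R).\tag{5}$$

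We use three further tools.

*Tents.* Let $\chi$ be a piecewise linear tent of height 1 whose sides have widths $h$ and $h'$, with $1/2\le h/h'\le2$. Its inverse Fourier transform is $O(\min(h,1/(ht^2)))$, and so has $L^1$ norm $O(1)$. Multiplying the Fourier coefficients of $g$ by $\chi$ therefore increases $\|g\|_b$ by at most an absolute factor.

*Mixing.* Suppose that procedure $j$ has output $g_j$ with a head bounded by $B_jS$, where the numbers $B_j$ do not depend on the target. Run it with probability $B_j/\sum_lB_l$ and divide its head by this probability. The output is $\sum_jg_j$, and the head is bounded by $S\sum_jB_j$.

*Ramsey shots.* Applying $E_i$ consecutive encodings to one qubit gives outcome probabilities $\frac12(1\pm\cos(E_ix-\vartheta))$ for any chosen phase $\vartheta$. By (2), their moduli at $x=t-ib$ are

$$\cosh(E_ib)\cdot\tfrac12\big(1\pm\eta_i(b)\cos(E_it-\vartheta)\big).\tag{6}$$

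Thus, for an adaptive sequence of Ramsey shots with record probabilities $\pi_\rho$, the numbers $|\pi_\rho(t-ib)|/M(b)$ form a probability law. It is the law of the same procedure run with visibilities $\eta_i(b)$. We call it the *law at height $b$*.

### Pilot shots

A *pilot shot* prepares $E$ qubits in the uniform superposition of the states $|1^k0^{E-k}\rangle$, $0\le k\le E$, and applies $e^{-ixZ/2}$ to each. It then measures in the Fourier basis of these states with a uniformly random phase offset. The resulting angle $\theta$ has density $\Phi_1(x-\theta)$, where

$$\Phi_1(t)=\frac1{2\pi(E+1)}\left(\frac{\sin((E+1)t/2)}{\sin(t/2)}\right)^2$$

is the Fejér kernel of degree $E$. For real $t$ and $v$,

$$|\Phi_1(t+iv)|\ge\Phi_1(t),\qquad\int|\Phi_1(t+iv)|\,dt\le e^{E|v|}.\tag{7}$$

The first inequality follows from (2), because $\Phi_1$ is a positive multiple of $\prod_{m=1}^E\big(1-\cos(t-\frac{2\pi m}{E+1})\big)$. The second is Parseval's identity for the sum $\sum_{k=0}^Ee^{i(k-E/2)z}$, whose square is $2\pi(E+1)\Phi_1(z)$. Also $\Phi_1(t)\gtrsim E$ for $|t|\le1/(2E)$.

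**Lemma 1** (Pilots). *(i) For each $\delta\in(0,1)$ there is $K_0$, depending only on $\delta$, such that $K_0$ pilot shots yield an angle $\theta'$ with density $\Phi(x-\theta')$, where $\Phi$ has degree at most $K_0E$ and mass at least $1-\delta$ on $[-\delta/E,\delta/E]$.*

*(ii) Let $\theta'$ have density $\Phi(x-\theta')$, where $\Phi$ has degree at most $R$, and let $b\in\mathbb R$. Classical post-processing yields an angle $\theta$ and a weight $w$ with $|w|=1$ such that, for all bounded $h$,*

$$\mathbb E_x[w\,h(\theta)]=e^{-R|b|}\int\Phi(x+ib-\theta)\,h(\theta)\,d\theta.\tag{8}$$

*Proof.* (i) Let $\theta_1,\dots,\theta_{K_0}$ be the angles, and let $L=\lceil E/2\rceil$. For $1\le l\le L$, the average $Z_l=K_0^{-1}\sum_me^{il\theta_m}$ has variance at most $1/K_0$ and mean $\lambda_le^{ilx}$, where $\lambda_l=1-l/(E+1)\ge\frac12$. Let $\theta'$ minimise $\sum_l|Z_l-\lambda_le^{il\theta'}|^2$, taking the first minimiser anticlockwise from $\theta_1$. By minimality and the triangle inequality,

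$$\mathbb E_x\sum_{l=1}^L|e^{il(\theta'-x)}-1|^2\le16L/K_0.$$

For $|t|\le\pi$ we have $\sum_{l\le L}|e^{ilt}-1|^2\gtrsim L\min(1,L^2t^2)$. For $|t|\le\pi/L$ this follows from $|e^{ilt}-1|\ge2l|t|/\pi$. Otherwise the sum equals $2L+1-\sin((2L+1)t/2)/\sin(t/2)$, which exceeds $L$. Markov's inequality now bounds the probability of an error above $\delta/E$ by $O(1/(K_0\delta^2))$, which is at most $\delta$ for large $K_0$.

The estimator commutes with rotations, so $\mathbb E_x[e^{il\theta'}]$ is a multiple of $e^{ilx}$ for every integer $l$. It also has degree at most $K_0E$ in $x$, so it vanishes for $|l|>K_0E$. This gives the stated form of the density.

(ii) Let $b\ge0$. Draw an independent Cauchy variable $\tau$ with $\mathbb E e^{il\tau}=e^{-|l|b}$, and put $\theta=\theta'-\tau$ and $w=e^{-iR\tau}$. If $\Phi(t)=\sum_{|l|\le R}\phi_le^{ilt}$, then

$$\mathbb E_\tau[w\,\Phi(t-\tau)]=\sum_l\phi_le^{ilt}e^{-(R+l)b}=e^{-Rb}\,\Phi(t+ib).$$

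For $b<0$, use the scale $|b|$ and $w=e^{iR\tau}$. ∎

From now on $\delta=1/1200$, so that $K_0$ is an absolute constant.

### One band of frequencies

**Lemma 2** (Narrow band). *For any schedule with ranges at most $E$ and any $b\in\mathbb R$, one procedure with that schedule and $K_0$ pilot shots produces all $g$ with spectrum within $\sigma(b)/16$ of $\kappa'(b)$. The head is bounded by $2e^{K_0E|b|}\|g\|_b/M(b)$.*

*Proof.* Write $k=\kappa'(b)$, $\sigma=\sigma(b)$, $\eta_i=\eta_i(b)$ and $J=[-\delta/E,\delta/E]$. Let $X$ be the space of functions with the stated spectrum.

*The procedure.* Obtain $(\theta,w)$ from both parts of Lemma 1, with $R=K_0E$. Then run Ramsey shots whose outcomes $s\in\{\pm1\}^n$ have probability $\pi_s(x-\theta)$, where $\pi_s(t)=\prod_i\frac12(1+s_i\sin E_it)$. Their law at height $b$ is

$$Q_t(s)=\prod_i\tfrac12\big(1+s_im_i(t)\big),\qquad m_i(t)=\eta_i\sin E_it.$$

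On $J$ we have $|m_i|\le\delta\eta_i$, so $\pi_s(t-ib)=M(b)Q_t(s)e^{ikt+i\Psi_s(t)}$ there, with $\Psi_s$ real and smooth. We write $\mathbb E_t$ for expectation under $Q_t$.

*Estimating $t$.* The statistic $S=\sum_iE_i\eta_is_i$ has variance at most $\sigma^2$ and mean $\mu(t)=\sum_iE_i\eta_i^2\sin E_it$. On $J$ we have $\mu'\ge\sigma^2/2$. Let $\hat t=\hat t(s)\in J$ minimise $|\mu(\hat t)-S|$. For $t\in J$ we have $|\mu(\hat t)-\mu(t)|\le|S-\mu(t)|$, and hence

$$\mathbb E_t\big[\sigma^2(\hat t-t)^2\big]\le4.\tag{9}$$

*Controlling the phase.* By the Cauchy–Riemann equations, $\partial_t\arg\pi_s(t-ib)=\partial_b\log|\pi_s(t-ib)|$. With (2), this gives, for $y\in J$,

$$\Psi_s'(y)=\sum_iE_i\tanh(E_ib)\Big(\frac1{1+s_im_i(y)}-1\Big)=-\sum_i\frac{E_i\tanh(E_ib)\,m_i(y)}{1-m_i(y)^2}\,\big(s_i-m_i(y)\big).$$

The $i$th coefficient in the last sum has modulus at most $2\delta E_i\eta_i$. Under $Q_t$, the variables $s_i-m_i(y)$ are independent, with variance at most 1 and mean at most $E_i\eta_i|t-y|$ in modulus. Therefore

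$$\mathbb E_t|\Psi_s'(y)|\le2\delta(\sigma+\sigma^2|t-y|).$$

The integral of this bound over $y\in J$ with $|y-t|\le8/\sigma$ is at most $288\delta$. By (9), the event $|\hat t-t|>8/\sigma$ has probability at most $1/16$. Thus

$$\mathbb E_t\big|e^{i(\Psi_s(t)-\Psi_s(\hat t))}-1\big|\le\tfrac18+288\delta\qquad(t\in J).\tag{10}$$

*The head.* For $h\in X$, take

$$F=\frac{e^{K_0E|b|}}{M(b)}\;w\;e^{-ik\hat t-i\Psi_s(\hat t)}\,h(\theta+\hat t-ib).$$

By (8), its output is

$$\mathcal Lh(x)=\frac1{M(b)}\sum_s\int\Phi(x+ib-\theta)\,\pi_s(x-\theta)\,e^{-ik\hat t-i\Psi_s(\hat t)}\,h(\theta+\hat t-ib)\,d\theta.$$

The operator $\mathcal L$ commutes with translations, so it maps $X$ into $X$. Continue the formula to $x=a-ib$ and put $t=a-\theta$. Then $\mathcal Lh(a-ib)$ is the average, with respect to the probability density $\Phi(t)$, of a quantity of modulus at most $\|h\|_b$. For $t\in J$ this quantity is

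$$\mathbb E_t\Big[e^{i(\Psi_s(t)-\Psi_s(\hat t))}\,e^{-ik(\hat t-t)}\,h(a+\hat t-t-ib)\Big].$$

By (5), (9) and (10), it differs from $h(a-ib)$ by at most $(\frac18+\frac18+288\delta)\|h\|_b$. The complement of $J$ has mass at most $\delta$, so

$$\|\mathcal Lh-h\|_b\le(\tfrac14+290\delta)\|h\|_b\le\tfrac12\|h\|_b.$$

Hence $\mathcal L$ is invertible on $X$, with an inverse of norm at most 2. Take $h=\mathcal L^{-1}g$. ∎

**Lemma 3** (Wide band). *Let $D\ge1$ and $\sigma(b)\ge16DE$. Then Lemma 2 holds for spectra within $D\sigma(b)$ of $\kappa'(b)$, with the factor 2 replaced by a constant that depends only on $D$.*

*Proof.* Write $\sigma=\sigma(b)$ and $k=\kappa'(b)$. Split $g$ into $O(D)$ pieces using equally spaced tents of half-width $\sigma/48$, with centres within $2D\sigma$ of $k$. By (3), $\kappa''\ge\sigma^2/8$ within distance $1/E$ of $b$. Each centre therefore equals $\kappa'(b')$ for some $b'$ with $|b'-b|\le16D/\sigma\le1/E$.

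Since $\sigma/48\le\sigma(b')/16$, Lemma 2 applies to the corresponding piece at height $b'$. By (4) and the convexity of $\kappa$,

$$\|g\|_{b'}\le e^{k(b'-b)+16D^2}\|g\|_b,\qquad M(b')\ge e^{k(b'-b)}M(b).$$

Also $e^{K_0E|b'|}\le e^{K_0}e^{K_0E|b|}$. The tent bound and mixing finish the proof. ∎

### Bands and slabs

Fix a schedule with largest range $E$. Define heights $b_j$ and frequencies $k_j$, for $j\in\mathbb Z$, by

$$\int_0^{b_j}(\sigma(b)+E)\,db=\frac j{32},\qquad k_j=\kappa'(b_j).$$

Consecutive heights differ by at most $1/(32E)$. By (3), on $[b_{j-1},b_{j+1}]$ the function $\sigma^2/(\sigma+E)$ is within a factor $e^{1/16}$ of its value at $b_j$. Each of the gaps $k_{j+1}-k_j$ and $k_j-k_{j-1}$ is an average of this function divided by 32. The two gaps are therefore within a factor 2 of each other, and both are at most $\sigma(b_j)/16$.

Let $\chi_j$ be the tent with nodes $k_{j-1},k_j,k_{j+1}$. Since $k_j\to\pm T$ as $j\to\pm\infty$, these tents sum to 1 on $(-T,T)$.

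For an integer $\ell\ge0$, define the *slab* $S_\ell=\{j:\ell\le Eb_j<\ell+1\}$, and put

$$\beta=\ell/E,\qquad d_i=E_i\eta_i(\beta),\qquad\sigma_*^2=\sum_id_i^2=\sigma(\beta)^2.$$

For $\beta\le b\le\beta+1/E$, (3) and monotonicity give

$$d_i/e\le E_i\eta_i(b)\le d_i.\tag{11}$$

In particular $|S_\ell|\le1+32(\sigma_*+E)/E$.

If $\sigma_*\ge800E$, divide the schedule into three groups, each with $\sum d_i^2\ge\sigma_*^2/4$. Greedy filling achieves this, because each $d_i^2\le E^2\le\sigma_*^2/8$. Let $A$ be the union of the first two groups, and let $B$ be the third.

### Finding the height

**Lemma 4** (Tomography at a complex input). *Let $\sigma_*\ge800E$. There is a two-round procedure of Ramsey shots with schedule $A$, finitely many records $\rho$, record probabilities $\pi_\rho(x)$ and labels $j(\rho)\in S_\ell$, such that for all $j\in S_\ell$ and all real $t$ with $|t|\le1/(2E)$,*

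$$\sum_{\rho:\,j(\rho)=j}|\pi_\rho(t-ib_j)|\gtrsim M_A(b_j).$$

*Proof.* We work under the law at height $b_j$ and show that the label is $j$ with probability $\gtrsim1$. The procedure does not use $t$ or $j$. Put $J=[-1/(2E),1/(2E)]$ and $\eta_i=\eta_i(b_j)$.

*Round one.* Run each shot of the first group with phase $0$ or $\pi/2$, chosen at random. Record the result as an angle $\vartheta_i\in\{0,\pi/2,\pi,3\pi/2\}$, which has probability $\frac14(1+\eta_i\cos(E_it-\vartheta_i))$. Summing over this group, put

$$G(y)=\sum_id_i\sin(E_iy-\vartheta_i),\qquad\bar G(y)=\mathbb E\,G(y)=\tfrac12\sum_id_i\eta_i\sin E_i(y-t).$$

Then $\bar G(t)=0$. By (11), $\bar G'\ge\frac{\cos1}{8e}\sigma_*^2\ge\sigma_*^2/50$ on $J$.

By independence, $W=G-\bar G$ satisfies $\mathbb E|W^{(m)}(y)|\le E^m\sigma_*$ for $m=0,1,2$. Since $\sup_J|W'|\le|W'(t)|+\int_J|W''|$, this supremum has mean at most $2E\sigma_*$. So with probability at least $1/2$,

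$$|G(t)|\le4\sigma_*\qquad\text{and}\qquad\sup_J|W'|\le8E\sigma_*\le\sigma_*^2/100.$$

On this event $G'\ge\sigma_*^2/100$ on $J$, and any minimiser of $|G|$ on $J$ is within $800/\sigma_*$ of $t$.

Let $c_1\in(0,1]$ be the absolute constant fixed below. Define $\hat t$ by adding to the minimiser a uniformly random point of $(c_1/\sigma_*)\mathbb Z\cap[-801/\sigma_*,801/\sigma_*]$. With probability $\gtrsim c_1$, the error $u=t-\hat t$ satisfies $|u|\le c_1/\sigma_*$.

*Round two.* Run each shot of the second group with phase $E_i\hat t$. At height $b$ its outcome probabilities are $\cos^2(\varphi_i/2)$ and $\sin^2(\varphi_i/2)$, where

$$\varphi_i(b,u)=\arccos\big(\eta_i(b)\cos E_iu\big)\in[0,\pi].$$

Call the product law $P_{b,u}$. Two such laws, with angle vectors $\varphi$ and $\varphi'$, have affinity

$$\sum_o\sqrt{P(o)P'(o)}=\prod_i\cos\frac{\varphi_i-\varphi_i'}2\le e^{-\|\varphi-\varphi'\|_2^2/8}.$$

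Their total variation distance is at most $\sqrt{1-\text{affinity}^2}\le\|\varphi-\varphi'\|_2/2$.

For $b\ge0$ we have $\varphi_i(b,0)=\arctan\sinh(E_ib)$, whose derivative is $E_i\eta_i(b)\ge d_i/e$ on the slab. For $j,l\in S_\ell$, the definition of the heights gives $|b_j-b_l|\ge|j-l|/(64\sigma_*)$. Hence

$$\|\varphi(b_j,0)-\varphi(b_l,0)\|_2\ge|j-l|/(128e).$$

Write $P_l=P_{b_l,0}$. The affinities of $P_j$ with all the $P_l$, $l\in S_\ell$, therefore sum to at most an absolute constant, which we call $1/c_1$.

On seeing the outcome $o$, draw the label $l$ with probability proportional to $\sqrt{P_l(o)}$, or arbitrarily if all these numbers vanish. By Jensen's inequality, the probability of the label $j$ under $P_j$ is

$$\mathbb E_{P_j}\Big[\Big(\sum_l\sqrt{P_l/P_j}\Big)^{-1}\Big]\ge\Big(\sum_l\sum_o\sqrt{P_l(o)P_j(o)}\Big)^{-1}\ge c_1.$$

Finally, $\varphi_i(b_j,u)$ is Lipschitz in $u$ with constant $E_i\eta_i\le d_i$. If $|u|\le c_1/\sigma_*$, then $P_{b_j,u}$ is within $c_1/2$ of $P_j$ in total variation, and the label is $j$ with probability at least $c_1/2$. The overall probability is $\gtrsim c_1^2$. ∎

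### All bands of a slab at once

**Lemma 5** (Slab). *For each $\ell\ge0$, one procedure with the given schedule and $K_0+1$ pilot shots has output $\sum_{j\in S_\ell}g_j$ for any choice of functions $g_j$ with spectrum in $[k_{j-1},k_{j+1}]$. Its head is linear in $(g_j)$ and obeys*

$$\|F\|_\infty\lesssim e^{(K_0+1)\ell}\max_{j\in S_\ell}\frac{\|g_j\|_{b_j}}{M(b_j)}.$$

*Proof.* Let $C_0\ge800$ be an absolute constant, fixed below. If $\sigma_*\le C_0E$, the slab has $O(1)$ elements, and Lemma 2 with mixing proves the claim. Assume that $\sigma_*>C_0E$.

Run one pilot shot, and apply Lemma 1(ii) with $R=E$ and height $\beta$ to obtain $(\theta,w)$. Then run the procedure of Lemma 4 at the input $x-\theta$, by shifting its phases. Put

$$p_\rho(z)=\Phi_1(z+i\beta)\,\pi_\rho(z).$$

By (8), for every bounded $h$,

$$\mathbb E_x\big[e^\ell w\,h(\theta,\rho)\big]=\sum_\rho\int p_\rho(x-\theta)\,h(\theta,\rho)\,d\theta.\tag{12}$$

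Fix $j\in S_\ell$ and let $k=\kappa_A'(b_j)$. Lemma 4 and the lower bounds on $\Phi_1$ give

$$\sum_{\rho:\,j(\rho)=j}\int|p_\rho(t-ib_j)|\,dt\ge c_2M_A(b_j),\tag{13}$$

with $c_2>0$ absolute.

*The functions $p_\rho$ have frequencies near $k$.* Put $u_\rho(\zeta)=e^{-ik\zeta}p_\rho(\zeta-ib_j)$. The moduli of $u_\rho$ and $u_\rho'$ are $2\pi$-periodic. For real $v$ with $|v|\le1/\sigma_*$, (6) and (7) give

$$\sum_\rho\int|u_\rho(t-iv)|\,dt\le e^2e^{-kv}M_A(b_j+v)\lesssim M_A(b_j).$$

The last step uses $\kappa_A''\le e^2\sigma_*^2$ within $1/E$ of $b_j$. Cauchy's formula on circles of radius $1/\sigma_*$ now gives $\sum_\rho\int|u_\rho'(t)|\,dt\lesssim\sigma_*M_A(b_j)$. Hence, for every real $y$,

$$\sum_\rho\int\big|e^{-iky}p_\rho(t+y-ib_j)-p_\rho(t-ib_j)\big|\,dt\lesssim\sigma_*|y|\,M_A(b_j).\tag{14}$$

*An exact identity.* Let $\Lambda=D_0\sigma_*$, and let $Y$ have density proportional to $(\sin(\Lambda y/4)/y)^4$. Its characteristic function vanishes outside $[-\Lambda,\Lambda]$, and $\mathbb E|Y|\lesssim1/\Lambda$. For each $\rho$ with label $j$, define $q_\rho$ by

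$$q_\rho(t-ib_j)=\mathbb E_Y\Big[e^{-ikY}\,\overline{\operatorname{sgn}p_\rho(t-Y-ib_j)}\Big],$$

where $\operatorname{sgn}z=z/|z|$ and $\operatorname{sgn}0=0$. The Fourier coefficient at $\omega$ of the right side contains the factor $\mathbb E e^{-i(k+\omega)Y}$. So $q_\rho$ is a trigonometric polynomial with spectrum within $\Lambda$ of $-k$, and $\|q_\rho\|_{b_j}\le1$. Put

$$Z_j=\sum_{\rho:\,j(\rho)=j}\int p_\rho(t)\,q_\rho(t)\,dt.$$

Moving the contour to height $b_j$ and translating by $Y$ gives

$$Z_j=\mathbb E_Y\sum_{\rho:\,j(\rho)=j}\int e^{-ikY}p_\rho(t+Y-ib_j)\,\overline{\operatorname{sgn}p_\rho(t-ib_j)}\,dt.$$

By (13) and (14), $|Z_j|\ge(c_2-O(1/D_0))M_A(b_j)$. We fix an absolute $D_0$ such that $|Z_j|\ge c_2M_A(b_j)/2$. This choice uses only $\sigma_*\ge800E$, so it does not depend on $C_0$. By periodicity, for every real $x$,

$$\frac1{Z_j}\sum_{\rho:\,j(\rho)=j}\int p_\rho(x-\theta)\,q_\rho(x-\theta)\,d\theta=1.\tag{15}$$

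*The last round.* Having seen $\theta$ and $\rho$, let $j=j(\rho)$ and consider the function

$$h_{\theta,\rho}(x)=q_\rho(x-\theta)\,g_j(x)/Z_j.$$

Its spectrum is within $(D_0+1)\sigma_*$ of $k_j-\kappa_A'(b_j)=\kappa_B'(b_j)$, and $\|h_{\theta,\rho}\|_{b_j}\lesssim\|g_j\|_{b_j}/M_A(b_j)$. By (11), $\sigma_B(b_j)\ge\sigma_*/(2e)$. Take $D=2e(D_0+1)$ and $C_0=\max(800,32eD)$. Then Lemma 3 applies to the schedule $B$ at height $b_j$. Using $K_0$ further pilot shots, it produces $h_{\theta,\rho}$ with a head of size

$$\lesssim e^{K_0\ell}\frac{\|g_j\|_{b_j}}{M_A(b_j)M_B(b_j)}=e^{K_0\ell}\frac{\|g_j\|_{b_j}}{M(b_j)}.$$

Multiply this head by $e^\ell w$. By (12) and (15), the output of the whole procedure is

$$\sum_\rho\int p_\rho(x-\theta)\,h_{\theta,\rho}(x)\,d\theta=\sum_{j\in S_\ell}g_j(x).\qquad∎$$

### Proof of Theorem 1 (two-sided master bound)

(i) The second inequality is (1). For the first, let $\mathbf E'$ be $\mathbf E$ with $K_0+2$ further entries equal to $E$. Since $\cosh(Eb)\ge e^{E|b|}/2$,

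$$\|f\|_b/M_{\mathbf E'}(b)\lesssim e^{-(K_0+2)E|b|}\,\|f\|_{\mathbf E}.\tag{16}$$

Form the tents and slabs of $\mathbf E'$, and let $f_j$ be $f$ with its Fourier coefficients multiplied by $\chi_j$. The degree of $f$ is strictly below the total range of $\mathbf E'$, so $f=\sum_jf_j$ is a finite sum. As $f$ is real, $f_{-j}=\overline{f_j}$ on the real line. Thus $f=\operatorname{Re}\sum_{j\ge0}g_j$, where $g_0=f_0$ and $g_j=2f_j$ for $j\ge1$.

The tent bound gives $\|g_j\|_{b_j}\lesssim\|f\|_{b_j}$. By Lemma 5 and (16), the sum over $S_\ell$ is produced with a head of size $\lesssim e^{-\ell}\|f\|_{\mathbf E}$. Mix over $\ell$ with probabilities proportional to $e^{-\ell}$, and take the real part of the head. The output is $f$, and the head has size $\lesssim\|f\|_{\mathbf E}$.

The procedure uses $\mathbf E'$ and $K_0+1$ pilot shots, so $K=2K_0+3$ suffices. No circuit or probability depends on $f$, and the head is linear in $f$. The pilot circuits are fixed, so they can all be run in the first round. The three groups take one round each.

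(ii) Let $\mathbf E^-$ be $\mathbf E$ without its $K$ largest entries, and let $\kappa_-=\log M_{\mathbf E^-}$. Any procedure with schedule $(\mathbf E^-)^+$ is also a procedure with schedule $\mathbf E$. The squared entries of $\mathbf E^-$ sum to at least $2V/3$, and $\tanh y\ge y\tanh1$ on $[0,1]$. Hence

$$\kappa_-'(1/E)\ge\frac{2\tanh1}{3}\cdot\frac VE\ge\frac V{2E}\ge\deg f.$$

By (4) and convexity, $\|f\|_b/M_{\mathbf E^-}(b)$ does not increase with $|b|$ for $|b|\ge1/E$. For $|b|\le1/E$ it is at most $\cosh(1)^K\|f\|_{\mathbf E}$. So $\|f\|_{\mathbf E^-}\lesssim\|f\|_{\mathbf E}$. Apply part (i) to $\mathbf E^-$ and enlarge $C$. ∎

### Proofs of Corollaries 1–3

*Corollary 1.* By (1), $\|f\|_{\mathbf E}\le\lambda$, and Theorem 1 gives the first claim. For the second, choose $b$ with $M_{\mathbf A}(b)\ge\frac23\lambda M_{\mathbf E}(b)$. Run Ramsey shots with schedule $\mathbf A$, and use the head $\overline{\operatorname{sgn}\pi_\rho(-ib)}$. By (6), the output equals $M_{\mathbf A}(b)$ at $-ib$. The real or the imaginary part of this head has an output of at least half that modulus there. Now apply (1) to $\mathbf E$. ∎

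*Corollary 2.* For $y>0$, the function $(\log\cosh y)/y$ increases and $(\log\cosh y)/y^2$ decreases. Hence $\cosh(E_ib)\le\cosh(Rb)^{\max(E_i/R,\,E_i^2/R^2)}$. By (1), the output is bounded by $\cosh(Rb)^{\lceil L\rceil}$, and Theorem 1(i) applies. ∎

*Corollary 3.* Shifting the contour gives $|c_\omega|\le e^{-\omega b}M(b)$ for all $b$, which is the upper bound. The function $e^{-I(\omega)}\cos\omega x$ has norm at most 1, so Theorem 1(ii) gives the lower bound.

For $|y|\le1$ we have $y^4/20\le y^2/2-\log\cosh y\le y^4/12$. Testing $b=\omega/V$ in the definition of $I$ gives the lower estimate for $I(\omega)-\omega^2/2V$. Since $\kappa'(b)\ge Vb\tanh1$ on $[0,1/E]$, the maximising $b$ is at most $2\omega/V\le1/E$. This gives the upper estimate. ∎

### Proof of Theorem 2 (joint readout)

Let $\xi(z)=(\cos(z/2),\sin(z/2))$, so that $\|\xi(a+ib)\|^2=\cosh b$. If the observable $O$ has expectation $f$, then $f(z)=(\xi^{\otimes n})^{\mathsf T}O\,\xi^{\otimes n}$. Hence $\|f\|_{\mathbf E}\le\|O\|$.

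Conversely, $e^{i\omega z}=(\xi_1+i\xi_2)^{n+\omega}(\xi_1-i\xi_2)^{n-\omega}$. So $f(z)=P(\xi(z))$ for a homogeneous polynomial $P$ of degree $2n$ with real coefficients. The vectors $\xi(z)$ represent all but two points of the complex projective line. Therefore $|P|\le\|f\|_{\mathbf E}$ on the unit sphere of $\mathbb C^2$.

Let $dv$ be the uniform probability measure on that sphere. By Schur's lemma, $(m+1)\int(vv^\dagger)^{\otimes m}dv$ is the projector onto the symmetric subspace. Define $O$ by

$$u^{\mathsf T}Ou'=(2n+1)\int P(v)\,\langle v^{\otimes n},u\rangle\,\langle v^{\otimes n},u'\rangle\,dv,$$

with inner products linear in the second argument. The matrix $O$ is symmetric, and it is real because $dv$ is invariant under conjugation. The case $m=2n$ of the projector formula gives $(\xi^{\otimes n})^{\mathsf T}O\,\xi^{\otimes n}=P(\xi)$. Cauchy–Schwarz and the case $m=n$ give $\|O\|\le\frac{2n+1}{n+1}\|f\|_{\mathbf E}$. ∎

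### Proof of Theorem 3 (necessity)

**(i)** With $y=e^{-|b|}$,

$$\cosh^N(2b)=2^{-N}e^{2N|b|}(1+y^4)^N,\qquad(1+y^4)^N\ge1+Ny^4\ge N^{1/4}y.$$

So $\|f\|_{\mathbf E}\le1$. The coefficient of $f$ at frequency $2N-1$ is $2^{-N}N^{1/4}/2$. It therefore suffices to prove $|c_{2N-1}|\le8\cdot2^{-N}$ for every head bounded by 1. We condition on the classical randomness and pad the procedure with trivial shots.

By the Fejér–Riesz theorem, the outcome probabilities of one shot are $|u_o+v_oe^{ix}+w_oe^{2ix}|^2$. Their coefficients at frequencies 2 and 1 are $\alpha_o=\bar u_ow_o$ and $\gamma_o=\bar u_ov_o+\bar v_ow_o$. Put $r_o=\big||u_o|-|w_o|\big|$ and $\Delta_o=|v_o|^2+r_o^2$. The probabilities sum to 1, so

$$\sum_o\gamma_o=0,\qquad2\sum_o|\alpha_o|+\sum_o\Delta_o=1.$$

Write $u_o=|u_o|\hat u_o$ and $w_o=|w_o|\hat w_o$ with unimodular phases, and let $\varsigma_o=\hat u_o\overline{\hat w_o}$. Then $\varsigma_o\alpha_o=|\alpha_o|$, and

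$$\varsigma_o\gamma_o-\bar\gamma_o=(|u_o|-|w_o|)\big(\overline{\hat w_o}v_o-\hat u_o\bar v_o\big).$$

The right side has modulus at most $\Delta_o$. Hence $|\sum_o\varsigma_o\gamma_o|\le\sum_o\Delta_o$.

Let $X$ and $Y$ be the coefficients at frequencies $2m$ and $2m-1$ of the probability of a record after $m$ shots, and put $\xi=(8X,Y)$. Initially $\xi=(8,0)$. Up to the phase $\varsigma_o$, the outcome $o$ replaces $\xi$ by $|\alpha_o|\xi+y_o$, where $y_o=(0,\varsigma_o\gamma_oX)$. We claim that the norms of these vectors sum to at most $\|\xi\|/2$.

By scaling we may assume $\|\xi\|=1$, so that $|X|\le1/8$. Then

$$\big\||\alpha_o|\xi+y_o\big\|\le|\alpha_o|+\operatorname{Re}\langle\xi,y_o\rangle+\min\Big(\frac{\|y_o\|^2}{2|\alpha_o|},\,2\|y_o\|\Big).$$

The middle terms sum to at most $\sum_o\Delta_o/8$. For the last term, use $\|y_o\|\le|v_o|(|u_o|+|w_o|)/8$. If $|u_o|$ and $|w_o|$ are positive and within a factor 2 of each other, then $(|u_o|+|w_o|)^2\le\frac92|\alpha_o|$, and the first entry of the minimum is at most $3\Delta_o/8$. Otherwise $|u_o|+|w_o|\le3r_o$, and the second entry is at most $3\Delta_o/8$. The total is thus at most $\sum_o|\alpha_o|+\frac12\sum_o\Delta_o=\frac12$, as claimed.

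After $N$ shots, the sum of $|Y|$ over all records is at most $8\cdot2^{-N}$, which bounds $|c_{2N-1}|$.

**(ii)** Take $N$ shots of range 1 and

$$f(x)=A_N\sin(x/2)\cos^{2N-1}(x/2),\qquad A_N=\sqrt{2N}\,\Big(1-\frac1{2N}\Big)^{-(2N-1)/2}.$$

We have $|\sin(z/2)|^2+|\cos(z/2)|^2=\cosh b$ at $z=a+ib$, and $u(1-u)^{2N-1}\le A_N^{-2}$ on $[0,1]$. So $\|f\|_{\mathbf E}\le1$. Also $f'(0)=A_N/2\sim\sqrt{eN/2}$. Every output obeys $|f'|\le\|F\|_\infty(\sum_iE_i^2)^{1/2}$ [1, Corollary 2]. Hence $C\sqrt{N+K}\ge A_N/2$, and we let $N\to\infty$.

**(iii)** Put $\beta=N^{-3/8}$ and $m=\lfloor N^{1/8}/4\rfloor$. In this proof, for $1\le j\le m$, let

$$k_j=j\lceil\sqrt N\rceil,\qquad b_j=\operatorname{artanh}(k_j/N)\le\beta.$$

Let $I$ be the Legendre transform of $\kappa=N\log\cosh$. Since $I''\ge1/N$, we have $kb-I(k)\le\kappa(b)-(k-\kappa'(b))^2/(2N)$. For a small absolute $c'>0$, the function

$$f(x)=c'\sum_{j=1}^me^{-I(k_j)}\cos k_jx$$

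therefore obeys $|f(a+ib)|\le\cosh^Nb$.

By padding, we may assume that the procedure has $n=\lfloor N+N^{3/4}\rfloor$ shots. Consider the seminorm

$$\mathcal A(g)=\frac1m\sum_{j=1}^m\frac1{2\pi}\int\frac{|g(a-ib_j)|}{\cosh^nb_j}\,da.$$

On the line of height $b_j$, the coefficient of $f$ at $k_j$ is $\frac{c'}2\cosh^Nb_j$. Since $\cosh^{n-N}b_j\le e^{1/2}$, we get $\mathcal A(f)\gtrsim1$. It remains to show that $\mathcal A(g)\lesssim N^{-1/16}$ for every non-adaptive output $g$ with $|F|\le1$. By convexity we may fix the circuits.

A non-negative trigonometric polynomial of degree at most 1 is a non-negative combination of functions $1+\cos(x-\vartheta)$. After splitting outcomes, each shot therefore has probabilities $p_o(x)=\nu_o(1+\cos(x-\vartheta_o))$, with $\nu_o>0$, $\sum_o\nu_o=1$ and $\sum_o\nu_oe^{i\vartheta_o}=0$.

Fix $a$. Put $\phi_o=a-\vartheta_o$ and $\eta=\operatorname{sech}\beta$, and define the probabilities $Q_o=\nu_o(1+\eta\cos\phi_o)$. For $0\le b\le\beta$,

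$$p_o(a-ib)-Q_o=\nu_o\big(i\sin\phi_o\sinh b+O(\beta^2)\big).$$

Using $\sin^2\phi=1-\eta^2\cos^2\phi+O(\beta^2)$, we find, for $0\le b,b'\le\beta$,

$$\sum_o\frac{p_o(a-ib)\,\overline{p_o(a-ib')}}{Q_o}=1+\sinh b\sinh b'+O(\epsilon(a)),\qquad\epsilon(a)=\sum_o\nu_o\frac{\beta^3|\sin\phi_o|+\beta^4}{1+\eta\cos\phi_o}.$$

For $\phi\in[0,2\pi]$ we have $1+\eta\cos\phi\gtrsim\beta^2+(\phi-\pi)^2$. So the mean of $\epsilon(a)$ over $a$ is $O(\beta^3\log(1/\beta))$. By Markov's inequality, the sum of $\epsilon(a)$ over the $n$ shots is at most 1 outside a set of $a$ of measure $O(N^{-1/8}\log N)$.

Take $a$ outside this set. Let $Q$ be the product law on records $r$, let $p_r$ be the record probabilities, and put

$$v_j(r)=\frac{p_r(a-ib_j)}{Q(r)\cosh^nb_j}.$$

Inner products in $L^2(Q)$ factor over shots, because the procedure is non-adaptive. With $\psi_j=\arcsin(k_j/N)$, we obtain

$$|\langle v_j,v_l\rangle|\lesssim\Big(\frac{1+\sinh b_j\sinh b_l}{\cosh b_j\cosh b_l}\Big)^n=\cos^n(\psi_j-\psi_l)\le e^{-(j-l)^2/2}.$$

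The Gram matrix of the $v_j$ thus has norm $O(1)$, and so $\sum_j|\mathbb E_Q[Fv_j]|^2\lesssim1$. Since $\mathbb E_Q[Fv_j]=g(a-ib_j)/\cosh^nb_j$, the average over $j$ of these moduli is $O(m^{-1/2})$. On the exceptional set the average is at most 1, by (1). Hence

$$\mathcal A(g)\lesssim m^{-1/2}+N^{-1/8}\log N\lesssim N^{-1/16}.\qquad∎$$
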